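# Nurse Staffing with Arbitrary Float Pools: A Matching Approach to Distributional Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Jiang introduced a distributionally robust nurse staffing model in which absenteeism depends on the staffing level. For general float pools their reformulation has exponentially many constraints, and they obtain compact mixed-integer linear programs for three special pool structures. We give a compact program for every pool structure and determine when integer programming can be avoided. Suppose that temporary nurses have one price, demand is described by its mean and variance, and absence rates are nondecreasing and convex. Then optimal integer staffing levels follow from one minimum-weight matching, however the pools overlap. This is part of a full classification by the number $K$ of prices, the number $Q$ of demand moments, and three classes of absence rates. With constant rates, for example, the model is polynomially solvable if $KQ\le2$ and strongly NP-hard otherwise. For constant and for convex rates, we also give approximation algorithms with matching lower bounds on the growth of their ratios.

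## 1 Introduction

A hospital fixes its roster before it knows how many patients will need care or which nurses will come to work. It can hedge by forming float pools, whose members are trained for several units. Any remaining shortage is filled by temporary nurses at a higher price.

Ryu and Jiang [13] capture this decision in a two-stage distributionally robust nurse staffing model (DRNS). For $J$ units and general pools, their Theorem 2 gives a mixed-integer program with $(J+1)!$ constraints, and their algorithm solves an integer program to find each violated constraint. Their Propositions 4–6 give mixed-integer linear programs (MILPs) of polynomial size for one pool, disjoint pools, and a chain of pools. These results leave two questions. Does every pool structure admit a compact MILP? When can the integer staffing problem itself be solved in polynomial time? We answer both.

### 1.1 Literature Review

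Staffing-dependent absenteeism was analyzed for a single unit by Green, Savin, and Savva [7]. The multi-unit model of [13] is the closest work to ours. We use its version with unit-dependent prices and follow the numbering of that preprint.

Much is known about *evaluating* worst-case expectations under marginal information. A comonotone coupling is worst for supermodular costs [16]. Weiss [17] derives marginal bounds for network problems, and Chen, Ma, Orlin, and Simchi-Levi [3] compute the worst-case expected maximum flow through a minimum-cost flow. Chen et al. [2] treat more general linear and discrete problems with given marginals. Natarajan, Padmanabhan, and Ramachandra [10] obtain polynomial-time bounds over submodular ambiguity sets, which include discrete marginal moments. Section 3 adapts this line of work, particularly [3, 17], to unequal prices and decision-dependent attendance. Tractable evaluation does not settle the choice of integer staffing levels, which is our main subject.

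Long, Qi, and Zhang [9] construct decision-independent worst-case distributions for supermodular two-stage problems. Zhou, Gu, Du, and Sun [18] do so for two-stage matroid selection, and show that two scenarios are tractable while three are hard. Our boundary between two and three prices for $Q=1$ is analogous. For $Q\ge2$, however, even the worst demand distribution of a single unit changes with the staffing level, so these reductions do not apply.

Our contributions are the following.

1. For every pool structure, we reformulate (DRNS) as a MILP of polynomial size whose only binary variables encode staffing levels (Theorem 1).

2. We classify the complexity of (DRNS) over arbitrary pool structures (Theorems 2 and 3). With $K$ prices and $Q$ moments, the result is as follows.

| Absence rates | Polynomial time | Strongly NP-hard |
|---|---|---|
| constant | $KQ\le2$ | $KQ\ge3$ |
| nondecreasing and convex | $K=1$ and $Q\le2$ | $K\ge2$ or $Q\ge3$ |
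| arbitrary | none | all $K,Q$ |

3. For convex rates and $Q\le2$, the best polynomial-time approximation ratio is $1+\Theta(\kappa-1)$, where $\kappa$ is the ratio of the highest price to the lowest. For constant rates and unrestricted prices and moments, it is $\Theta(\log n)$, where $n$ counts units and pools. The lower bounds assume P ≠ NP (Theorems 4 and 5).

Section 2 states the model and Section 3 reformulates it. Sections 4, 5, and 6 cover exact algorithms, hardness, and approximation. Section 7 concludes, and the appendices contain the proofs.

**Notation:** A tilde marks a random variable. We write $[a]=\{1,\dots,a\}$, $[a,b]_{\mathbb Z}=[a,b]\cap\mathbb Z$, $[x]_+=\max\{x,0\}$, and $x(T)=\sum_{j\in T}x_j$. A half-integer is an element of $\frac12\mathbb Z$.

## 2 The Distributionally Robust Staffing Model

There are $J$ units and $I$ float pools. We regard a unit's own nurses as a pool serving only that unit, which gives $n=I+J$ *groups*. Group $i$ serves the units in $P_i\subseteq[J]$. It has a wage $c_i\ge0$ and a staffing level $y_i\in Y_i=[y_i^{\rm L},y_i^{\rm U}]_{\mathbb Z}\subseteq\mathbb Z_+$. Let $Y=\prod_iY_i$ and $E=\{(i,j):j\in P_i\}$.

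An assignment $z\in\mathbb R_+^E$ has loads $h_i(z)=\sum_jz_{ij}$ and coverages $b_j(z)=\sum_iz_{ij}$. A temporary nurse in unit $j$ has price $c_j^{\rm x}>0$; units with price zero can be ignored. Given attendance $\tilde y$ and demand $\tilde d$, the recourse cost is
$$
V(\tilde y,\tilde d)=\min\Big\{\sum_jc_j^{\rm x}[\tilde d_j-b_j(z)]_+:\ z\in\mathbb Z_+^E,\ h_i(z)\le\tilde y_i\ \ \forall i\Big\}.
$$

Let $Q\ge1$, and let $\mathcal M_j$ be the set of distributions on $\Xi_j=[d_j^{\rm L},d_j^{\rm U}]_{\mathbb Z}\subseteq\mathbb Z_+$ with moments $\mu_{j1},\dots,\mu_{jQ}$. Put $\mu_{j0}=1$ and $\mathcal M=\prod_j\mathcal M_j$. As in [13], we assume $\mathcal M\ne\emptyset$.

Group $i$ has an absence rate $a_i:Y_i\to[0,1]$. The ambiguity set $\mathcal D(y)$ consists of the joint distributions under which each $\tilde d_j$ has its law in $\mathcal M_j$ and
$$
\tilde y_i\in[0,y_i]_{\mathbb Z},\qquad \mathbb E[\tilde y_i]=(1-a_i(y_i))\,y_i\qquad\forall i.
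$$
Every admissible attendance function of [13] has this form. The model is
$$
\textbf{(DRNS)}\qquad\min_{y\in Y\cap R}\ F(y):=c^\top y+W(y),\qquad W(y):=\max_{\mathbb P\in\mathcal D(y)}\mathbb E_{\mathbb P}[V(\tilde y,\tilde d)].
$$
The set $R$ holds optional MILP-representable side constraints. Since these can encode any integer program, we omit them after Section 3.

We call the rates *constant* if every $a_i$ is constant, and *convex* if every $a_i$ is nondecreasing and convex on $Y_i$. Different groups may have different rates.

The formulations of [13] list every staffing level and demand value. Accordingly, we measure the headcounts $y_i^{\rm U}$ and $d_j^{\rm U}$ in unary. All other data are rational and written in binary.

## 3 Compact Reformulation: Arbitrary Pool Structure

Let $r_1<\dots<r_K$ be the distinct prices, and put
$$
r_0=0,\qquad\delta_k=r_k-r_{k-1},\qquad U_k=\{j:c_j^{\rm x}\ge r_k\},\qquad\kappa=r_K/r_1 .
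$$
For real $y\ge0$, let $Z_k(y)$ be the set of assignments that serve only $U_k$ and satisfy $h_i(z)\le y_i$ for all $i$. Let $N(T)=\{i:P_i\cap T\neq\emptyset\}$. By the max-flow min-cut theorem, the least total shortage in $U_k$ under a real demand $d\ge0$ is
$$
D_k(y,d):=\min_{z\in Z_k(y)}\sum_{j\in U_k}[d_j-b_j(z)]_+=\max_{T\subseteq U_k}\{d(T)-y(N(T))\}.\tag{1}
$$
The greedy principle for polymatroids [15] splits the recourse cost into these layers.

**Lemma 1.** *For integral $y,d\ge0$, we have $V(y,d)=\sum_k\delta_kD_k(y,d)$.*

*Proof:* See Appendix A. □

We next fix one assignment per layer before the uncertainty is revealed. For $z=(z^1,\dots,z^K)\in Z(y):=\prod_kZ_k(y)$ and $p\in\mathcal M$, define
$$
L(y,z,p)=\sum_k\delta_k\Big\{\sum_ia_i(y_i)\,h_i(z^k)+\sum_{j\in U_k}\mathbb E_{p_j}[\tilde d_j-b_j(z^k)]_+\Big\}.
$$
For $u\in[0,1)$, define the scenario
$$
y_i(u)=y_i\,\mathbb 1\{u\ge a_i(y_i)\},\qquad d^p_j(u)=\big|\{m\in\mathbb Z:\ m\ge1,\ p_j(\tilde d_j\ge m)>u\}\big|.
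$$
Small values of $u$ combine high demand with low attendance.

**Proposition 1.** *Let $y\in Y$ and $p\in\mathcal M$. The largest expected recourse cost over the members of $\mathcal D(y)$ with demand marginals $p$ equals*
$$
\int_0^1V(y(u),d^p(u))\,du=\min_{z\in Z(y)}L(y,z,p).\tag{2}
$$
*Consequently,*
$$
W(y)=\min_{z\in Z(y)}\max_{p\in\mathcal M}L(y,z,p).\tag{3}
$$

*Proof:* See Appendix B. □

In (3), absenteeism appears only as a linear charge on each group's load. Dualizing the demand moments gives the reformulation.

**Theorem 1.** *For all pool structures, prices, absence rates, and $Q$, (DRNS) has the same optimal value and optimal staffing levels as*
$$
\begin{aligned}
\min\ \ &c^\top y+\sum_k\delta_k\sum_i\sum_{\ell\in Y_i}a_i(\ell)\,\eta^k_{i\ell}+\sum_j\sum_{q=0}^Q\mu_{jq}\rho_{jq}\\
\text{s.t.}\ \ &\sum_{\ell\in Y_i}v_{i\ell}=1,\qquad y_i=\sum_{\ell\in Y_i}\ell\,v_{i\ell}&&\forall i,\\
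&\sum_{j\in P_i\cap U_k}z^k_{ij}=\sum_{\ell\in Y_i}\eta^k_{i\ell}&&\forall i,k,\\
&\eta^k_{i\ell}\le\ell\,v_{i\ell}&&\forall i,k,\ \ell\in Y_i,\\
&x^k_{jm}\ge m-\sum_{i:\,j\in P_i}z^k_{ij}&&\forall k,\ j\in U_k,\ m\in\Xi_j,\\
&\sum_{q=0}^Q\rho_{jq}m^q\ge\sum_{k:\,j\in U_k}\delta_kx^k_{jm}&&\forall j,\ m\in\Xi_j,\\
&y\in R,\qquad v\text{ binary},\qquad z,\eta,x\ge0.
\end{aligned}
$$
*Apart from $R$, this MILP has $O(KS+JQ)$ variables and constraints, where $S=|E|+\sum_i|Y_i|+\sum_j|\Xi_j|$.*

*Proof:* See Appendix C. □

The formulation is also smaller on chains. With bounded headcounts and fixed $Q$, a chain needs $O(KJ)\le O(J^2)$ constraints, compared with $O(J^3)$ in [13].

## 4 Tractable Cases: Few Prices and Few Moments

### 4.1 One Price

Let $K=1$, and scale all costs so that $r_1=1$. With $\phi_j(b)=\max_{p_j\in\mathcal M_j}\mathbb E_{p_j}[\tilde d_j-b]_+$, formula (3) turns (DRNS) into
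$$
\min_{y\in Y,\ z\in Z_1(y)}\ \sum_i\big(c_iy_i+a_i(y_i)h_i(z)\big)+\sum_j\phi_j(b_j(z)).\tag{4}
$$
Although demand is integral, the convex function $\phi_j$ can bend between integers. It can then be optimal in (4) to split a nurse among several units.

**Example 1.** Let $\Xi_j=\{0,1,2,3\}$, $\mu_{j1}=3/2$, and $\mu_{j2}=3$. On $[1,2]$, we have $\phi_j(b)=\frac32-b+\frac14\max\{b,3(b-1)\}$. At $b=3/2$, the support of the worst distribution switches from $\{0,2\}$ to $\{1,3\}$.

Our key observation is that two moments never call for pieces smaller than one half. The proof uses the majorizing polynomials of Scarf [14] and Prékopa [11].

**Lemma 2.** *If $Q=1$, one distribution attains $\phi_j(b)$ for all $b$, and every breakpoint of $\phi_j$ is an integer. If $Q=2$, every breakpoint of $\phi_j$ is a half-integer.*

*Proof:* See Appendix D. □

For fixed $y$, problem (4) is a convex-cost flow problem. When $Q\le2$, its capacities and breakpoints are half-integers, so it has a half-integral optimal solution. Coverage above $d_j^{\rm U}$ has no benefit. Thus, with
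$$
C_i(h)=\min\{c_i\ell+a_i(\ell)h:\ \ell\in Y_i,\ \ell\ge h\},
$$
problem (4) is equivalent to
$$
\min\Big\{\sum_iC_i(h_i(z))+\sum_j\phi_j(b_j(z)):\ z\in\tfrac12\mathbb Z_+^E,\ h_i(z)\le y_i^{\rm U},\ b_j(z)\le d_j^{\rm U}\Big\}.\tag{5}
$$
In general $C_i$ is not convex, because the first half of a nurse incurs the whole wage. We model this by an edge between the two halves, a standard device in nonbipartite matching.

**Theorem 2.** *Suppose that $K=1$, $Q\le2$, and the absence rates are convex. For every pool structure, (DRNS) reduces in polynomial time to one minimum-weight matching problem on $2\sum_iy_i^{\rm U}+2\sum_jd_j^{\rm U}$ vertices. Hence it is solvable in polynomial time.*

*Proof:* See Appendix E. □

The structures studied in [13] need no condition on the rates.

**Proposition 2.** *Suppose that $K=1$ and $Q\le2$. For arbitrary absence rates, (DRNS) is solvable in polynomial time if the bipartite graph with edge set $E$ has bounded treewidth. This covers one pool, disjoint pools, chained pools, and any fixed number of float pools.*

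*Proof:* See Appendix F. □

### 4.2 Two Prices

With two prices, the two layers can be placed on opposite sides of one network. The arcs joining them carry the staffing levels.

**Proposition 3.** *Suppose that $K=2$, $Q=1$, and the absence rates are constant. For every pool structure, (DRNS) reduces in polynomial time to one minimum-cost circulation problem.*

*Proof:* See Appendix G. □

## 5 The Boundary of Tractability

Over arbitrary pool structures, Theorem 2 and Proposition 3 cover all tractable combinations of our parameters, unless P = NP.

**Theorem 3.** *Fix integers $K,Q\ge1$. Consider (DRNS) with arbitrary pool structures, at most $K$ prices, and $Q$ moments.*

*(a) With constant rates, it is solvable in polynomial time if $KQ\le2$. Otherwise it is strongly NP-hard, even without absenteeism.*

*(b) With convex rates, it is solvable in polynomial time if $K=1$ and $Q\le2$. Otherwise it is strongly NP-hard.*

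*(c) With arbitrary rates, it is strongly NP-hard. This remains true if all rates are affine, and also if all rates are nondecreasing.*

*Proof:* See Appendix H. □

By part (c), Theorem 2 needs both the monotonicity and the convexity of the rates.

## 6 Approximation Algorithms

An $\alpha$-approximation is a polynomial-time algorithm that returns $y\in Y$ with $F(y)\le\alpha\min_YF$. For convex rates, we run the matching algorithm with every price lowered to $r_1$.

**Theorem 4.** *With convex rates, (DRNS) has a $\kappa$-approximation for $Q\le2$ and a $2\kappa$-approximation for every $Q$. Conversely, there is an absolute constant $\varepsilon>0$ such that, for every $Q$ and every rational $\kappa>1$, achieving ratio $1+\varepsilon(\kappa-1)$ is NP-hard with convex rates and prices in $\{1,\kappa\}$.*

*Proof:* See Appendix I. □

The same argument gives ratio $\kappa$ for $Q\le2$ and arbitrary rates on the structures of Proposition 2. The base hospital instance of [13] has $Q=2$ and $\kappa\le1.1$.

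For constant rates, the dependence on prices can be removed. The difficulty is that staffing limits are hard constraints and the worst distribution responds to any rounding. We round a linear relaxation so that its guarantee holds for all demand marginals at once.

**Theorem 5.** *With constant rates, (DRNS) has a deterministic $(5+12\ln(2n))$-approximation for all pool structures, prices, and $Q$. Conversely, for some $\varepsilon'>0$ and every $Q$, achieving ratio $\varepsilon'\ln n$ is NP-hard, even without absenteeism.*

*Proof:* See Appendix J. □

## 7 Conclusions

Every pool structure admits a compact MILP for (DRNS). Over arbitrary structures, polynomial solvability is governed by the number of prices, the number of moments, and the shape of the absence rates. In particular, with one price and convex rates, two moments lead to a matching problem and three moments to an NP-hard one. We have not determined the best constants in the approximation ratios, and we have not tested the algorithms numerically.

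# Appendices

## A Proof of Lemma 1

The cost of a feasible assignment $z$ is $\sum_k\delta_k\sum_{j\in U_k}[d_j-b_j(z)]_+$, which is at least $\sum_k\delta_kD_k(y,d)$.

For the converse, form a network with source arcs of capacity $y_i$, uncapacitated arcs $E$, and sink arcs of capacity $d_j$. Open only the sink arcs of $U_K$ and find an integral maximum flow. Then open those of $U_{K-1}$ and augment to a maximum flow, and continue down to $U_1$. A simple augmenting path never decreases the flow on a sink arc. The final flow therefore delivers the maximum possible amount to every $U_k$. □

## B Proof of Proposition 1

Write $a_i=a_i(y_i)$. Take $z\in Z(y)$ and a realization $(\tilde y,\tilde d)$. Multiplying $z^k_{ij}$ by $\tilde y_i/y_i$ whenever $y_i>0$ gives a member of $Z_k(\tilde y)$. Hence
$$
D_k(\tilde y,\tilde d)\le\sum_{i:\,y_i>0}(1-\tilde y_i/y_i)\,h_i(z^k)+\sum_{j\in U_k}[\tilde d_j-b_j(z^k)]_+.
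$$
By Lemma 1, every $\mathbb P\in\mathcal D(y)$ with demand marginals $p$ satisfies $\mathbb E_{\mathbb P}[V]\le\min_zL(y,z,p)$.

For $\tilde u$ uniform on $[0,1)$, the law of $(y(\tilde u),d^p(\tilde u))$ is such a $\mathbb P$. We show that it attains this bound. Since $d_j^p$ is nonincreasing,
$$
\mathbb E_{p_j}[\tilde d_j-b]_+=\max_{t\in[0,1]}\Big\{\int_0^td_j^p(u)\,du-tb\Big\},
$$
and the maximand is concave in $t$. By the minimax theorem, the minimum over $Z_k(y)$ of the $k$th braced term in $L$ equals
$$
\max_{t\in[0,1]^{U_k}}\Big\{\sum_{j\in U_k}\int_0^{t_j}d^p_j(u)\,du+\min_{z\in Z_k(y)}\sum_{j\in U_k}\sum_{i:\,j\in P_i}(a_i-t_j)z_{ij}\Big\}.
$$
The inner minimum is $-\sum_iy_i[\bar t_i-a_i]_+$, where $\bar t_i=\max\{t_j:j\in P_i\cap U_k\}$ and $\max\emptyset=0$.

Put $T_u=\{j\in U_k:t_j>u\}$. Then $i\in N(T_u)$ exactly when $u<\bar t_i$. By (1), the expression being maximized is
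$$
\int_0^1\Big(\sum_{j\in T_u}d_j^p(u)-\sum_{i\in N(T_u)}y_i(u)\Big)du\le\int_0^1D_k(y(u),d^p(u))\,du.
$$
Summing with weights $\delta_k$ proves (2) and the claimed maximality.

Finally, $L$ is continuous, convex in $z$, and affine in $p$, and both $Z(y)$ and $\mathcal M$ are compact and convex. Maximizing (2) over $p$ and applying the minimax theorem gives (3). □

## C Proof of Theorem 1

Fix a feasible binary $v$, and hence $y$. The constraints force $\eta^k_{i\ell}=0$ for $\ell\ne y_i$ and $\eta^k_{i,y_i}=h_i(z^k)\le y_i$. They therefore describe $z\in Z(y)$, and the $\eta$-term of the objective equals the absence term of $L$.

For fixed $z$, the maximum in (3) separates by unit. Let $g_j(m)=\sum_{k:j\in U_k}\delta_k[m-b_j(z^k)]_+$. Linear programming duality gives
$$
\max_{p_j\in\mathcal M_j}\mathbb E_{p_j}[g_j(\tilde d_j)]=\min\Big\{\sum_{q=0}^Q\mu_{jq}\rho_{jq}:\ \sum_{q=0}^Q\rho_{jq}m^q\ge g_j(m)\ \ \forall m\in\Xi_j\Big\}.
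$$
The variables $x$ linearize the positive parts in $g_j$. Thus the minimum over the continuous variables is $F(y)$. The size bound follows by counting. □

## D Proof of Lemma 2

Drop the index $j$. If $Q=1$, the distribution on $\{d^{\rm L},d^{\rm U}\}$ with the given mean maximizes the expectation of every convex function. This proves the first statement.

Let $Q=2$. The function $\phi$ is the maximum of finitely many functions, one for each vertex of $\mathcal M_j$, and each is affine between consecutive integers. Suppose that $b\notin\mathbb Z$ is a breakpoint. Then two distinct distributions $p,p'$ attain $\phi(b)$. Also $d^{\rm L}<b<d^{\rm U}$, because $\phi$ is affine on each side of this interval.

By duality, there is a polynomial $\psi$ of degree at most two with $\psi(m)\ge[m-b]_+$ on $\Xi$, with equality on the supports of $p$ and $p'$. The nonzero vector $p-p'$ is orthogonal to $1,m,m^2$. Since Vandermonde matrices are nonsingular, it has at least four nonzero entries. So equality holds at four or more points.

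Three such points below $b$ would give $\psi\equiv0$, which fails at $d^{\rm U}$. Three above $b$ would give $\psi(m)\equiv m-b$, which fails at $d^{\rm L}$. Hence there are exactly four, with $m_1<m_2<b<m_3<m_4$. As polynomials,
$$
\psi(m)=\lambda(m-m_1)(m-m_2),\qquad\psi(m)-(m-b)=\lambda(m-m_3)(m-m_4),
$$
where $\lambda>0$ because $\psi(m_3)>0$. Both polynomials are nonnegative on $\Xi$, so $m_2=m_1+1$ and $m_4=m_3+1$.

The two polynomials agree at $m=b$. This gives $(b-m_1-\frac12)^2=(b-m_3-\frac12)^2$, and therefore $b=(m_1+m_3+1)/2$. □

## E Proof of Theorem 2

We solve (5). The values of $\phi_j$ at half-integers are computed by linear programming.

**Costs of half nurses.** For $\ell\in[y_i^{\rm U}]$, put
$$
o_{i\ell}=C_i(\ell-\tfrac12)-C_i(\ell-1),\qquad e_{i\ell}=C_i(\ell)-C_i(\ell-\tfrac12).
$$
Since $a_i$ is nondecreasing, $C_i(h)$ is attained at level $\max\{y_i^{\rm L},\lceil h\rceil\}$. For $\ell\le y_i^{\rm L}$, this gives $o_{i\ell}=e_{i\ell}=a_i(y_i^{\rm L})/2$. For $\ell>y_i^{\rm L}$, it gives
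$$
e_{i\ell}=\tfrac12a_i(\ell),\qquad o_{i\ell}=c_i+\tfrac12a_i(\ell)+(\ell-1)\big(a_i(\ell)-a_i(\ell-1)\big).
$$
As $a_i$ is nondecreasing and convex, both sequences are nondecreasing in $\ell$, and $e_{i\ell}\le o_{i\ell}$.

For integers $0\le\beta\le\alpha\le y_i^{\rm U}$, it follows that
$$
\sum_{\ell\le\alpha}o_{i\ell}+\sum_{\ell\le\beta}e_{i\ell}\ \ge\ C_i\Big(\frac{\alpha+\beta}2\Big)-C_i(0).\tag{6}
$$
Indeed, equality holds if $\alpha-\beta\le1$. Otherwise, replacing $(\alpha,\beta)$ by $(\alpha-1,\beta+1)$ changes the left side by $e_{i,\beta+1}-o_{i\alpha}\le0$.

**The graph.** For each $i$ and $\ell\in[y_i^{\rm U}]$, create two *twin* vertices joined by an edge of weight $e_{i\ell}-o_{i\ell}$. For each $j$ and $s\in[2d_j^{\rm U}]$, create a *slot* vertex $(j,s)$. Whenever $j\in P_i$, join each twin of $(i,\ell)$ to $(j,s)$ by a *cross edge* of weight
$$
e_{i\ell}+\phi_j(s/2)-\phi_j((s-1)/2).
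$$
Matchings need not be perfect. Define the *value* of a matching as its weight plus the constant
$$
\sum_iC_i(0)+\sum_j\phi_j(0)+\sum_{i,\ell}(o_{i\ell}-e_{i\ell}).
$$

**From matchings to assignments.** Given a matching, let $2z_{ij}$ count its cross edges between group $i$ and unit $j$. Then $z$ is feasible for (5).

Charge each twin pair its constant $o_{i\ell}-e_{i\ell}$, the weight of its own edge if used, and $e_{i\ell}$ per incident cross edge. A pair with zero, one, or two cross edges is charged at least $0$, exactly $o_{i\ell}$, or exactly $o_{i\ell}+e_{i\ell}$, respectively.

Suppose that $\alpha$ pairs of group $i$ have at least one cross edge and $\beta$ have two. Then $\alpha+\beta=2h_i(z)$. By monotonicity of the two sequences and (6), the group is charged at least $C_i(h_i(z))-C_i(0)$. By convexity of $\phi_j$, the $\phi_j$-terms of its $2b_j(z)$ matched slots sum to at least $\phi_j(b_j(z))-\phi_j(0)$. So the value of the matching is at least the objective of $z$.

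**From assignments to matchings.** Given $z$ feasible for (5), take the first $2h_i(z)$ twins of each group, in order of $\ell$, and the first $2b_j(z)$ slots of each unit. Match them with $2z_{ij}$ cross edges between $i$ and $j$. Match every untouched twin pair by its own edge. All the preceding inequalities are then equalities.

A minimum-weight matching therefore solves (5), and it can be found in polynomial time [5]. The optimal staffing levels are $y_i=\max\{y_i^{\rm L},\lceil h_i(z)\rceil\}$. □

## F Proof of Proposition 2

Problem (5) puts half-integers on edges and charges each vertex a function of the sum on its incident edges. Each sum takes at most $2H+1$ values, where $H$ is the largest headcount bound.

Compute a rooted binary tree decomposition of bounded width $\tau$ with an empty root bag [1]. Assign each edge to one bag containing both its ends. At each node, consider the partial sums that the edges assigned to its subtree produce at the vertices of its bag. For each vector of such sums, store the least total charge of the vertices that occur in the subtree but not in the bag.

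All edges of those vertices are assigned within the subtree, and two child subtrees share only vertices of the bag. So a table is obtained by enumerating one entry per child and the values on the node's own edges. This takes $(2H+1)^{O(\tau^2)}$ operations per node, and the root gives the optimum.

One pool and disjoint pools give forests. A chain gives treewidth two, and $I$ float pools give treewidth at most $I+1$. □

## G Proof of Proposition 3

By Lemma 2, one demand distribution is worst for both layers. By (3), we must minimize
$$
c^\top y+\sum_{k=1}^2\delta_k\Big\{\sum_ia_ih_i(z^k)+\sum_{j\in U_k}\phi_j(b_j(z^k))\Big\}\tag{7}
$$
over $y\in Y$ and $z\in Z(y)$. Create a root $s$, nodes $i^1,i^2$ for each group, and a node $j^k$ for each $j\in U_k$. Add the following arcs:

- $i^1\to i^2$, with bounds $[y_i^{\rm L},y_i^{\rm U}]$ and unit cost $c_i$;
- $j^1\to i^1$ for $j\in P_i$, with unit cost $\delta_1a_i$;
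- $i^2\to j^2$ for $j\in P_i\cap U_2$, with unit cost $\delta_2a_i$;
- $s\to j^1$ and $j^2\to s$, with cost functions $\delta_1\phi_j$ and $\delta_2\phi_j$;
- slack arcs $s\to i^1$ and $i^2\to s$, with zero cost.

The first three families carry $y$, $z^1$, and $z^2$. Circulations correspond exactly to real $y$ within the bounds together with $z\in Z(y)$, and their cost is (7).

Each $\phi_j$ is convex with integer breakpoints, so its arc can be replaced by parallel linear arcs with integral or infinite capacities. An integral optimal circulation then exists and can be found in polynomial time [15]. □

## H Proof of Theorem 3

The positive statements follow from Theorem 2 and Proposition 3.

In all our reductions, a unit's own group is fixed at level zero unless stated otherwise. A demand with at most two support points is determined by its mean, so it can be specified with any number of moments.

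**(a)** Let $KQ\ge3$, so that $K+Q-1\ge3$. We reduce from $(K+Q-1)$-dimensional matching. An instance has $K+Q-1$ disjoint sets of size $M$ and a family of tuples, each with one element from every set. It asks whether $M$ tuples cover all elements. This is NP-complete in dimension three [8], and in higher dimensions by duplicating a coordinate.

Merge the first $Q$ sets into class $1$, and call the others classes $2,\dots,K$. Put
$$
\theta_1=1-(Q+2)2^{-Q-1}\in(0,1),\qquad\theta_k=4^{1-k}\theta_1 .
$$
All absence rates are zero. Each tuple becomes a float pool serving its elements, with levels $\{0,1\}$ and wage $\sum_k\theta_k$. Each element of class $k$ becomes a unit with price $k$.

For $k\ge2$, its demand is Bernoulli with mean $2\theta_k$, so $\phi_j(b)=2\theta_k[1-b]_+$ for $b\ge0$. A unit of class $1$ has exactly one nurse of its own, at zero wage. Its demand has support $[0,Q+1]_{\mathbb Z}$ and the first $Q$ moments of the binomial law with parameters $Q+1$ and $1/2$.

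On this support, the vectors orthogonal to $1,m,\dots,m^Q$ are the multiples of $(-1)^m\binom{Q+1}m$. Hence $\mathcal M_j$ is the segment between the binomial law conditioned to be even and the binomial law conditioned to be odd. For $b\in[1,2]$,
$$
\mathbb E_p[\tilde d_j-b]_+=\mu_{j1}-b+b\,p(0)+(b-1)\,p(1),
$$
and so
$$
\phi_j(b)=\mu_{j1}-b+2^{-Q}\max\{b,\,(Q+1)(b-1)\}.
$$
At $b=1+1/Q$, the slope rises from $-1+2^{-Q}$ to $-1+(Q+1)2^{-Q}$. This also holds for $Q=1$, where $\phi_j$ vanishes beyond $2$. The number $-\theta_1$ lies strictly between these slopes.

Let $\beta_j^k$ be the coverage of $j$ by float pools in layer $k$. We may assume that own nurses are fully used. Put $\varphi_j(\beta)=\phi_j(1+\beta)$ in class $1$, and $\varphi_j=\phi_j$ otherwise. Units of class $1$ occur in only one layer, and every other unit has a unique marginal. Thus (3) gives
$$
F(y)=\min_z\sum_k\Big\{\theta_k\Big(\sum_{i\text{ float}}y_i-\sum_{j\in U_k}\beta_j^k\Big)+\sum_{j\in U_k}\big(\varphi_j(\beta_j^k)+\theta_k\beta_j^k\big)\Big\}.
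$$
The first parenthesis is nonnegative. The convex function $\varphi_j(\beta)+\theta_k\beta$ has a unique minimizer over $\beta\ge0$, namely

- $1/Q$, if $k=1$ and $j$ has class $1$;
- $1$, if $k\ge2$ and $j$ has class $k$;
- $0$, if $j$ has class greater than $k$.

Let $F_0$ be the sum of these minimum values, so that $F\ge F_0$. If $F(y)=F_0$, then exactly $M$ pools are staffed, and every unit receives float coverage in the layer of its class. The staffed tuples therefore cover all elements. Conversely, $M$ covering tuples are disjoint and supply exactly these coverages, so they attain $F_0$. For fixed $K$ and $Q$, all numerical data of the instance are constants, so the hardness is strong.

**(b)** For $Q\ge3$, apply (a). For $K\ge2$, apply the reduction in Appendix I with $\kappa=2$, whose numerical data are constants.

**(c)** We reduce from three-dimensional matching. Each element becomes a unit with price $1$ and deterministic demand $1$. Each triple becomes a pool.

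For affine rates, use levels $[0,3]_{\mathbb Z}$, wage $1/2$, and $a_i(\ell)=1-\ell/3$. The objective of (4) is at least
$$
\sum_j\big(b_j/2+[1-b_j]_+\big)\ge J/2.
$$
It equals $J/2$ exactly when every $b_j=1$ and every $h_i=y_i\in\{0,3\}$. This is possible if and only if some triples partition the elements.

For nondecreasing rates, give each pool one more unit, served by that pool only, with price $1$ and demand $1$. Use levels $[1,4]_{\mathbb Z}$, zero wage, $a_i(1)=0$, and $a_i(\ell)=3/8$ for $\ell\ge2$. Then $C_i(h)\ge(h-1)/2$, with equality exactly at $h\in\{1,4\}$. Also $[1-b]_+\ge(1-b)/2$, with equality exactly at $b=1$.

The objective is thus at least $(J-I)/2$. At equality, every unit has coverage one, and every pool covers its extra unit and either none or all of its triple. So the bound is attained if and only if some triples partition the elements. □

## I Proof of Theorem 4

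**Algorithm.** Let $F_1$ be the objective after every price is lowered to $r_1$. Then $F_1\le F\le\kappa F_1$. For $Q\le2$, Theorem 2 minimizes $F_1$, which gives ratio $\kappa$.

For general $Q$, let $\bar\phi_j$ interpolate $\phi_j$ linearly between half-integers. Write $b=(1-t)b^-+tb^+$, where $b^-<b^+$ are consecutive half-integers and $t\in[0,1]$. Each function $\mathbb E_p[\tilde d_j-\cdot\,]_+$ is nonnegative and affine on $[b^-,b^+]$. Hence $\phi_j(b)\ge(1-t)\phi_j(b^-)$ and $\phi_j(b)\ge t\phi_j(b^+)$. Together with convexity, this gives $\phi_j\le\bar\phi_j\le2\phi_j$.

The function $\bar\phi_j$ is convex, has half-integer breakpoints, and vanishes beyond $d_j^{\rm U}$. These are the only properties used in (5) and Appendix E. So we can solve (4) with $\bar\phi_j$ in place of $\phi_j$. This approximates $F_1$ within $2$, and $F$ within $2\kappa$.

**Hardness.** Feige [6, Proposition 2.1.2] shows the following for some $\varepsilon_0>0$. Consider CNF formulas with three distinct variables per clause and five occurrences per variable. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses.

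Take such a formula with $M$ clauses. A *conflict* is a pair of complementary literal occurrences. Each occurrence lies in at most four conflicts, so the number $X$ of conflicts is at most $6M$. Put $\alpha=1/(\kappa+4)$ and create

- a unit for each occurrence, with price $1$ and demand $4$;
- a unit for each clause, with price $1$ and demand $1$;
- a unit for each conflict, with price $\kappa$ and Bernoulli demand of mean $\alpha$.

Each occurrence has a pool serving its occurrence unit, its clause, and its conflicts. The pool has levels $\{4,5\}$, zero wage, and rates $a(4)=0$ and $a(5)=\alpha$. These rates are convex.

Let $A$ be the set of occurrences staffed at level $5$. Let $m_A$ count the clauses with no occurrence in $A$, and let $x_A$ count the conflicts contained in $A$. We evaluate the cost by (2).

If $u\ge\alpha$, everyone attends and the conflict units have no demand. The recourse cost is $m_A$.

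If $u<\alpha$, the pools in $A$ are absent and total demand is $13M+X$. The other $4(3M-|A|)$ nurses can all be used, so $D_1=M+X+4|A|$. A pool that attends can cover all its conflicts, so $D_2=x_A$.

Since $1-\alpha=(\kappa+3)\alpha$, we obtain
$$
F=\alpha\big\{M+X+4(|A|+m_A)+(\kappa-1)(m_A+x_A)\big\}.
$$
Always $|A|+m_A\ge M$. If the formula is satisfiable, choosing one true occurrence per clause gives $F=\alpha(5M+X)$.

For any $A$, deleting one member of each conflict in $A$ leaves a consistent set of literals. They satisfy all but at most $m_A+x_A$ clauses. In the negative case, therefore, $m_A+x_A\ge\varepsilon_0M$. As $5M+X\le11M$, the two cases differ by a factor of at least $1+\varepsilon_0(\kappa-1)/11$. Take $\varepsilon=\varepsilon_0/12$. □

## J Proof of Theorem 5

**Relaxation.** With constant rates, $L$ does not depend on $y$, and we write $L(z,p)$. Minimize $c^\top y+\max_pL(z,p)$ over real $y\in[y^{\rm L},y^{\rm U}]$ and $z\in Z(y)$. The dualization in Appendix C makes this a linear program of polynomial size. Let $(\hat y,\hat z)$ be optimal. By (3), its value is at most $\min_YF$.

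For $j\in U_k$, let $\hat b_j^k=b_j(\hat z^k)$ and let $B_j^k$ be an integer nearest to it. Define
$$
\epsilon_j^k=[B_j^k-\hat b_j^k]_+\le\tfrac12,\qquad\bar b_j^k=B_j^k-2\epsilon_j^k\ge0 .
$$
Suppressing indices, we claim that
$$
\hat b\ge B-\epsilon,\qquad[m-\bar b]_+\le2[m-\hat b]_+\quad\forall m\in\mathbb Z.\tag{8}
$$
The first inequality is immediate. For the second, suppose first that $B\le\hat b$. Then $\bar b=B$, and $m-B\le2(m-B-\frac12)\le2(m-\hat b)$ for $m\ge B+1$. Suppose next that $B>\hat b$. Then $m-\bar b\le0$ for $m\le B-1$, and $m-B+2\epsilon\le2(m-B+\epsilon)$ for $m\ge B$.

**An integer potential.** There are at most $n+1$ distinct sets $A_u=\{i:a_i\le u\}$. For such a set $A$, let $y^A$ be $y$ with its entries outside $A$ set to zero. For a pair $\omega=(k,A)$ and an integral $y\ge0$, consider
$$
G(T)=\bar b^k(T)-y^A(N(T)),\qquad T\subseteq U_k.
$$
This function is supermodular. It therefore has a unique inclusion-minimal maximizer $T_\omega$, which a minimum-cut computation finds. Define
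$$
\sigma_\omega=B^k(T_\omega)-y^A(N(T_\omega))=D_k(y^A,\bar b^k)+2\epsilon^k(T_\omega).\tag{9}
$$
The two expressions show that $\sigma_\omega$ is a nonnegative integer.

*Claim.* Raising $y_i$ by one does not increase $\sigma_\omega$. If $i\in A\cap N(T_\omega)$, it lowers $\sigma_\omega$ by at least one.

The new function is $G'(T)=G(T)-\mathbb 1\{i\in A\cap N(T)\}$. Let $T'$ be its minimal maximizer. Supermodularity and the optimality of $T_\omega$ give $G(T_\omega\cap T')\ge G(T')$. Hence $G'(T_\omega\cap T')\ge G'(T')$, and so $T'\subseteq T_\omega$. Neither term on the right of (9) can therefore increase. If $i\in A\cap N(T_\omega)$, every maximizer of $G$ loses value, because it contains $T_\omega$. Then $\max G'<\max G$, so the integer $\sigma_\omega$ strictly decreases. This proves the claim.

Put $f=[\hat y-y]_+$ and $\hat D_\omega=D_k(\hat y^A,\hat b^k)$. Evaluating (1) at $T_\omega$ and using (8) and (9) gives
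$$
\hat D_\omega\ge\sigma_\omega-\epsilon^k(T_\omega)-f(A\cap N(T_\omega))\ge\tfrac12\sigma_\omega-f(A\cap N(T_\omega)).
$$
Call $\omega$ *active* if $\sigma_\omega>4\hat D_\omega$. An active pair has $f(A\cap N(T_\omega))\ge\sigma_\omega/4$.

Let $\Gamma$ be the sum of $\sigma_\omega$ over the active pairs. Let $\nu_i$ count the active pairs with $i\in A\cap N(T_\omega)$. Then
$$
\sum_if_i\nu_i\ge\Gamma/4.\tag{10}
$$

**Rounding.** Start from $y=\lfloor\hat y\rfloor$. While $\Gamma>0$, choose $i$ with $f_i\nu_i>0$ that minimizes $c_i/\nu_i$, and raise $y_i$ by one. Such an $i$ exists by (10). Since $y\le\lceil\hat y\rceil$ throughout, $y$ stays in $Y$ and there are at most $n$ steps.

We bound the wages by the harmonic-sum argument for set cover [4]. By the claim, inactive pairs stay inactive, and a step lowers $\Gamma$ by at least $\nu_i$. By (10), the step costs
$$
c_i\le\nu_i\,\frac{c^\top f}{\sum_lf_l\nu_l}\le4\,c^\top\hat y\cdot\frac{\nu_i}\Gamma .
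$$
Initially every $f_i<1$, so (10) gives $\Gamma\le4nK(n+1)\le8n^3$. The ratios $\nu_i/\Gamma$ therefore sum to at most $1+\ln(8n^3)$. Including the initial wages,
$$
c^\top y\le(5+12\ln(2n))\,c^\top\hat y .
$$

At termination, every pair satisfies
$$
D_k(y^A,\bar b^k)\le\sigma_\omega\le4\hat D_\omega\le4\sum_{i\notin A}h_i(\hat z^k).
$$
The last inequality follows by restricting $\hat z^k$ to the groups in $A$. Since $y(u)=y^{A_u}$, relations (1) and (8) give, for all $p$ and $u$,
$$
\begin{aligned}
D_k(y(u),d^p(u))&\le D_k(y^{A_u},\bar b^k)+\sum_{j\in U_k}[d_j^p(u)-\bar b_j^k]_+\\
&\le4\sum_{i:\,a_i>u}h_i(\hat z^k)+2\sum_{j\in U_k}[d_j^p(u)-\hat b_j^k]_+.
\end{aligned}
$$
Integrate over $u$, sum with weights $\delta_k$, and maximize over $p$. Proposition 1 yields $W(y)\le4\max_pL(\hat z,p)$. Together with the wage bound, this proves the ratio.

**Hardness.** By Raz and Safra [12], for some $\gamma>0$ it is NP-hard to approximate a minimum dominating set of a $J$-vertex graph within $\gamma\ln J$.

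Given a graph on $[J]$, put $\lambda=J+1$. Unit $j$ has price $\lambda^j$ and Bernoulli demand of mean $\lambda^{-j}$. Each vertex has a pool serving its closed neighborhood, with levels $\{0,1\}$, wage $1$, and no absenteeism. The data have polynomial bit length, and $n=2J$.

A unit served by no staffed pool costs $1$ in expectation. Adding all such vertices to the staffed ones therefore gives a dominating set of size at most $F(y)$.

Conversely, staff a minimum dominating set, of size $\tau$. In each scenario, serve the highest-indexed unit with positive demand. That unit is $j$ with probability at most $\lambda^{-j}$, and the remaining shortage then costs at most $\sum_{l<j}\lambda^l\le\lambda^j/J$. Hence $\min_YF\le\tau+1\le2\tau$.

An $\alpha$-approximation for (DRNS) thus gives a $2\alpha$-approximation for dominating set, which proves the lower bound. □
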